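\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newcommand{\bP}{\boldsymbol{P}}
\newcommand{\bQ}{\boldsymbol{Q}}
\newcommand{\hP}{\widehat{\boldsymbol{P}}^{*}}
\newcommand{\bL}{\boldsymbol{\Lambda}}
\newcommand{\bG}{\boldsymbol{\Gamma}}
\newcommand{\bPsi}{\boldsymbol{\Psi}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\bB}{\boldsymbol{B}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\T}{\intercal}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator*{\argmax}{argmax}

\begin{document}
\title{A Telescoping Proof of the Greedy Design Bound for Diffusion Imaging}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

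\begin{abstract}
Diffusion magnetic resonance imaging (dMRI) can sample only a limited
number of q-space directions in one scan. Consagra, Venkataraman and Zhang
choose these directions greedily under a Gaussian process prior, and bound
the resulting error reduction from below by a fraction of the optimal one.
Existing proofs of such bounds compare individual and joint gains under
each intermediate posterior, and then solve a recursion for the optimality
gap. This paper gives a proof that needs neither step. We show that, once
the objective is multiplied by a linear function of the design size, adding
a direction raises it by at least a fixed score, whatever was sampled
before. The reason is that a sum of squared deviations from the mean cannot
decrease when a point is added. A telescoping sum then gives the theorem,
with a better constant that does not involve the condition number of the
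prior.
\end{abstract}

\section{Introduction}

In dMRI, the diffusion signal at a voxel is a function on the sphere that
is observed with noise along finitely many gradient directions. Consagra,
Venkataraman and Zhang \cite{consagra} give this function a low rank
Gaussian process prior and look for the $M$ directions that most reduce the
expected integrated squared error. This is a Bayesian A-optimal design
problem. They solve it approximately by adding the best direction one at a
time, and their Theorem~1 guarantees an explicit fraction of the optimal
reduction. The objective is not submodular in general, so the classical
analysis of greedy selection \cite{nemhauser} does not apply directly: the
value of a direction can go up or down as other directions are observed.
This leads to the question studied here: {\bf can the guarantee be proved
without following how the posterior changes from one selection to the
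next?} We show that it can.

Greedy A-optimal design has been analyzed by several authors. Chamon and
Ribeiro \cite{chamon} bound ratios of marginal gains at nested designs, and
their Theorems~1 and~3 yield the constant in \cite{consagra}. (The proof in
\cite{consagra} is deferred to a supplement, which we have not consulted.)
Das and Kempe \cite{das} introduce the submodularity ratio, and
\cite{bian} bounds it for isotropic priors. Harshaw et al.\ \cite{harshaw}
obtain a sharper bound for general priors. Together with the recursion in
\cite{das}, this is the simplest earlier route to the theorem that we know.
More recently, \cite{mussmann} gives a short proof of a similar bound for
the reciprocal of the posterior risk, and \cite{jain} gives refinements for
coordinate measurements. These arguments all estimate gains conditionally
on the directions already chosen.

Our argument gives each direction a single score, computed from the prior,
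and compares both the greedy and the optimal design with sums of scores.
Some of its ingredients have precedents. Bounding a regression objective by
a sum of one-variable terms appears in \cite{das}. Multiplying the
objective by a factor that depends on the iteration is used in
\cite{harshaw}, with geometric factors and for the different purpose of
handling costs. Our pigeonhole step is the usual one for greedy selection
with additive weights \cite{edmonds}. The contributions are the following.
\begin{enumerate}
\item We prove a one-step inequality, \eqref{eqn:step} below, from the
identity for a sum of squared deviations. To our knowledge it is new.
\item We deduce Theorem~1 of \cite{consagra}, with a better constant, by
summing this inequality. The proof uses no posterior covariance, no matrix
inversion formula and no form of submodularity.
\item We cover designs with and without repeated directions, and show by an
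example that the two conventions, both of which appear in \cite{consagra},
must not be mixed.
\end{enumerate}

Section~\ref{sec:methods} sets up the problem and states the result.
Section~\ref{sec:comparison} compares it with the existing analysis, and
Section~\ref{sec:conclusion} concludes. The complete proof is Section~S1 of
the supplemental material at the end of this paper.

\section{Methods}\label{sec:methods}

\subsection{Statistical Model and Design Criterion}

As in \cite{consagra}, the centered signal at a voxel is
$\bpsi(p)^\T\bxi$ for $p\in\mathbb{S}^2$. Here
$\bpsi=(\psi_1,\dots,\psi_K)^\T$ collects orthonormal eigenfunctions and
$\bxi\sim\mathcal{N}(0,\bL)$, with $\bL=\mathrm{Diag}(\rho_1,\dots,\rho_K)$
and $\rho_1\ge\dots\ge\rho_K>0$. Each observation carries independent
Gaussian noise of variance $\sigma^2>0$.

A design is a list $\bP_t=(p_1,\dots,p_t)$ of directions from a finite set
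$\mathcal{A}\subset\mathbb{S}^2$. Let $\bPsi_t$ be the $t\times K$ matrix
with rows $\bpsi(p_i)^\T$, and let
$\bG_t=\bPsi_t\bL\bPsi_t^\T+\sigma^2\bI_t$. The design reduces the expected
integrated squared error by
\begin{equation}\label{eqn:g}
g(\bP_t)=\trace\big(\bL\bPsi_t^\T\bG_t^{-1}\bPsi_t\bL\big),
\end{equation}
with $g=0$ for the empty design. We write $\|\cdot\|$ for the Euclidean
norm and $\preceq$ for the positive semidefinite order.

\subsection{Greedy q-Space Sampling}

\subsubsection{Performance Bound for One Voxel}

Given a budget $M$, an optimal design is
\begin{equation}\label{eqn:optimal}
\bP_M^*\in\argmax_{\bP_M}\ g(\bP_M).
\end{equation}
The greedy algorithm starts from the empty design. For $t=1,\dots,M$ it
sets $\hP_t=(\hP_{t-1},\hat p_t)$, where
\begin{equation}\label{eqn:greedy}
\hat p_t\in\argmax_{p}\ g(\hP_{t-1},p)
\end{equation}
and ties are broken arbitrarily. Repeated directions are either allowed in
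both \eqref{eqn:optimal} and \eqref{eqn:greedy}, or excluded from both, in
which case $M\le|\mathcal{A}|$. Define
\[
c=\max_{p\in\mathcal{A}}\bpsi(p)^\T\bL\bpsi(p),\qquad \eta=c/\sigma^2,
\]
the largest prior variance of the signal and the largest signal to noise
ratio (SNR) of one observation. The bound in \cite{consagra} is written in
terms of
\[
\lambda_\psi^*=\max_{p\in\mathcal{A}}
\lambda_{\max}\big(\bpsi(p)\bpsi(p)^\T\big)
=\max_{p\in\mathcal{A}}\|\bpsi(p)\|^2 .
\]

\begin{theorem}\label{thm:main}
Under either convention on repeats, at every iteration $m=1,\dots,M$,
\begin{equation}\label{eqn:new}
g(\hP_m)\ge\frac{1}{1+m\eta}\,\frac{m}{M}\;g(\bP_M^*).
\end{equation}
In particular,
\begin{equation}\label{eqn:old}
g(\hP_m)\ge\left[1-\exp\left(
\frac{-1/\rho_1}{1/\rho_K+\frac{m}{\sigma^2}\lambda_\psi^*}\,\frac{m}{M}
\right)\right]g(\bP_M^*).
\end{equation}
\end{theorem}

Inequality \eqref{eqn:old} is Theorem~1 of \cite{consagra}. The proof, in
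Section~S1, uses the multipliers and scores
\[
d_t=\sigma^2+tc,\qquad w(p)=\|\bL\bpsi(p)\|^2 .
\]
It shows that every design $\bP_t=(\bP_{t-1},p_t)$ satisfies
\begin{align}
d_t\,g(\bP_t)&\ge d_{t-1}\,g(\bP_{t-1})+w(p_t),\label{eqn:step}\\
\sigma^2 g(\bP_t)&\le w(p_1)+\dots+w(p_t).\label{eqn:upper}
\end{align}
We then sum \eqref{eqn:step} along the greedy iterations and apply
\eqref{eqn:upper} to the optimal design.

\subsubsection{Repeated Directions}

In \cite{consagra}, the displayed optimization problems allow repeats,
whereas the pseudocode of Algorithm~1 discards a direction once it is
chosen. Theorem~\ref{thm:main} covers both settings. However, a greedy
design that may not repeat cannot be compared with an optimum that may,
because \eqref{eqn:old} is then false.

For example, take $K=1$, $\rho_1=1$, $m=M=2$ and $\mathcal{A}=\{a,b\}$,
with $\psi_1(b)=0$ and $\sigma^2=10\,\psi_1(a)^2>0$. A design containing
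$r$ copies of $a$ has $g=r/(10+r)$. Hence $g(a,b)/g(a,a)=6/11<0.55$, while
the factor in \eqref{eqn:old} is $1-e^{-5/6}>0.56$.

\subsubsection{Extension to a Region of Voxels}

For a region, \cite{consagra} maximizes $\sum_v\omega_v g_v$, where $g_v$
is the criterion \eqref{eqn:g} at voxel $v$ and $\omega_v\ge0$. The proof
of \eqref{eqn:step} only needs $c$ to be an upper bound on the prior
variances, so we may take $c$ to be their maximum over the region. Since
\eqref{eqn:step} and \eqref{eqn:upper} are linear in $(g,w)$, they also
hold for $\sum_v\omega_vg_v$ and $\sum_v\omega_vw_v$. Therefore
\eqref{eqn:new} holds for the regional design.

\section{Comparison with the Existing Analysis}\label{sec:comparison}

The route through \cite{harshaw} and \cite{das} has five steps. It
(i)~expresses $g$ through the posterior covariance,
(ii)~computes the gain from one more direction by a rank one inverse
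update,
(iii)~bounds the joint gain from several more directions by the Woodbury
identity,
(iv)~uses monotonicity of $g$ to compare the optimum with its union with
the current design, and
(v)~solves a geometric recursion for the optimality gap.
The argument of \cite{mussmann} has the same outline, with a trace
Cauchy--Schwarz inequality in step (iii).

The proof in Section~S1 works with \eqref{eqn:g} as it is defined and never
computes an inverse or a gain. Steps (i) and (iv) disappear, and a sum of
squares identity takes the place of (ii). Step (iii) is needed only at the
empty design, where it is just $\bG_t\succeq\sigma^2\bI_t$. Step (v)
becomes a telescoping sum.

The two routes improve on \eqref{eqn:old} in different regimes. Written in
terms of $\eta$, the submodularity ratio gives
\begin{equation}\label{eqn:ratio}
g(\hP_m)\ge\left[1-\exp\left(-\frac{m}{M(1+\eta)}\right)\right]g(\bP_M^*).
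\end{equation}
At $m=M$, the factors in \eqref{eqn:old} and \eqref{eqn:ratio} never exceed
$1-1/e$. The factor $1/(1+M\eta)$ in \eqref{eqn:new} exceeds that value
when $M\eta<1/(e-1)$, and tends to $1$ as $\eta\to0$. For fixed $\eta>0$
and large $M$, on the other hand, \eqref{eqn:ratio} is stronger than
\eqref{eqn:new}.

\section{Conclusion and Discussion}\label{sec:conclusion}

This paper derives the greedy guarantee of \cite{consagra} from one
property of the design criterion: the rescaled value $(\sigma^2+tc)\,g$
grows by at least $w(p)$ when $p$ is added to any design. The argument
shows that both the exponential and the condition number $\rho_1/\rho_K$
can be removed from \eqref{eqn:old}.

We close with two remarks on scope. First, \eqref{eqn:step} is sharp. If
$K=1$ and $\psi_1$ is constant on $\mathcal{A}$, then $g(\bP_t)=tw/d_t$ and
equality holds at every step. We do not claim that \eqref{eqn:new} is
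sharp, since \eqref{eqn:upper} can be loose at high SNR. Second, like the
original theorem, our result concerns the error that a design removes.
Guarantees for the error that remains are given in \cite{mussmann}.

\section*{Supplemental Material}

\subsection*{S1. Proof of Theorem \ref{thm:main}}

We use the fact that $0\prec\bA\preceq\bB$ implies
$\bA^{-1}\succeq\bB^{-1}$. It is immediate from
$\bb^\T\bA^{-1}\bb=\max_{\bz}\,(2\bb^\T\bz-\bz^\T\bA\bz)$.

\emph{Step 1: inequalities \eqref{eqn:step} and \eqref{eqn:upper}.}
Fix a design $\bP_t$ and put $\bv_i=\bL^{1/2}\bpsi(p_i)$, so that
$\|\bv_i\|^2\le c$. For $\bz\in\mathbb{R}^t$ we have
$\bz^\T\bG_t\bz=\sigma^2\|\bz\|^2+\|\sum_iz_i\bv_i\|^2$, and hence
\begin{align*}
&\bz^\T\Big(\bI_t-\frac{\bG_t}{d_t}\Big)\bz
=\frac{t}{d_t}\Big(c\|\bz\|^2
 -\frac1t\Big\|\sum_{i=1}^tz_i\bv_i\Big\|^2\Big)\\
&\qquad=\frac{t}{d_t}\,\min_{\bu\in\mathbb{R}^K}\sum_{i=1}^t
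\Big[(c-\|\bv_i\|^2)z_i^2+\|z_i\bv_i-\bu\|^2\Big],
\end{align*}
the minimum being attained at the mean $\bu=\frac1t\sum_iz_i\bv_i$. Every
summand is nonnegative, and $t/d_t$ increases with $t$. So the last
expression is at least the corresponding one for $\bP_{t-1}$ and
$(z_1,\dots,z_{t-1})$, which is $0$ if $t=1$. In matrix form, this says
\[
\frac{\bG_t}{d_t}\preceq
\begin{pmatrix}\bG_{t-1}/d_{t-1}&0\\0&1\end{pmatrix},
\]
where the upper block is absent if $t=1$. Inverting both sides,
\[
d_t\bG_t^{-1}\succeq
\begin{pmatrix}d_{t-1}\bG_{t-1}^{-1}&0\\0&1\end{pmatrix}.
\]
Multiply by $\bL\bPsi_t^\T$ on the left and by $\bPsi_t\bL$ on the right,
and take traces. This gives \eqref{eqn:step}. The same operations applied
to $\bG_t\succeq\sigma^2\bI_t$ give \eqref{eqn:upper}.

\emph{Step 2: summation.}
Label the entries of $\bP_M^*$ so that $w(p_1^*)\ge\dots\ge w(p_M^*)$. At
iteration $t\le M$, some $p\in\{p_1^*,\dots,p_t^*\}$ is available to the
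greedy algorithm. This is clear if repeats are allowed. Otherwise these $t$
directions are distinct, and only $t-1$ directions have been used. By
\eqref{eqn:greedy} and \eqref{eqn:step},
\[
d_t\,g(\hP_t)\ge d_t\,g(\hP_{t-1},p)\ge d_{t-1}\,g(\hP_{t-1})+w(p_t^*).
\]
Summing over $t\le m$, and then using the ordering and \eqref{eqn:upper},
\[
d_m\,g(\hP_m)\ge\sum_{t=1}^mw(p_t^*)\ge\frac mM\sum_{t=1}^Mw(p_t^*)
\ge\frac mM\,\sigma^2g(\bP_M^*).
\]
Since $d_m=\sigma^2(1+m\eta)$, this is \eqref{eqn:new}. Finally,
$1\le\rho_1/\rho_K$ and $c\le\rho_1\lambda_\psi^*$ give
\[
\frac{1}{1+m\eta}\ge
\frac{1/\rho_1}{1/\rho_K+\frac{m}{\sigma^2}\lambda_\psi^*},
\]
so \eqref{eqn:old} follows from $x\ge1-e^{-x}$. \hfill$\blacksquare$

\subsection*{S2. Running Beyond the Budget}

Algorithm~1 of \cite{consagra} stops at $m=M$, so Section~S1 covers all of
its iterations. For completeness, we note that \eqref{eqn:old} remains true
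if the algorithm is continued to $m>M$. With repeats, use $p=p_1^*$ at
every iteration of Step~2. Then $d_m\,g(\hP_m)\ge m\,w(p_1^*)$, which gives
\eqref{eqn:new} and \eqref{eqn:old} for all $m$.

Without repeats, and for $M<m\le|\mathcal{A}|$, one can return to the
conditioning argument of \cite{das,harshaw}. Let $\bP=\hP_{t-1}$, and let
$\bL'\preceq\bL$ be the posterior covariance of $\bxi$ given the
observations at $\bP$. Conditioning in two stages shows that
$\bQ\mapsto g(\bP,\bQ)-g(\bP)$ is the criterion \eqref{eqn:g} with $\bL'$
in place of $\bL$. In particular, $g$ is monotone. The proof of
\eqref{eqn:new} does not require $\bL$ to be diagonal, so its case $m=1$
applies to $\bL'$ and the unused directions, with the same $c$. If $\bQ$
lists the at most $M$ unused directions of $\bP_M^*$, we obtain
\[
g(\hP_t)-g(\bP)\ge\frac{g(\bP,\bQ)-g(\bP)}{M(1+\eta)}
\ge\frac{g(\bP_M^*)-g(\bP)}{M(1+\eta)} .
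\]
Iterating gives
$g(\bP_M^*)-g(\hP_m)\le\big(1-\frac{1}{M(1+\eta)}\big)^m g(\bP_M^*)$. This
implies \eqref{eqn:ratio}, and hence \eqref{eqn:old}.

\end{document}
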